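# Dichotomy for Integer Linear Systems over Sign-Pattern Classes Closed under Submatrices and Row Repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem ILS of finding an integer vector $x$ with $Ax\ge b$ and $l\le x\le u$, where all numbers are given in binary and the bounds may be infinite. We ask which sign patterns of $A$ make the problem polynomially solvable.

Draw an arc $j\to j'$ whenever some row of $A$ is negative in column $j$ and positive in column $j'$. Let $\kappa(A)$ be the largest size of a strong component of this digraph, over all ways of negating columns of $A$. For every class $\mathcal C$ of sign patterns closed under taking submatrices and repeating rows, we prove the following dichotomy:

- If $\kappa$ is bounded on $\mathcal C$, then $\mathrm{ILS}(\mathcal C)$ is solvable in polynomial time.
- If $\kappa$ is unbounded on $\mathcal C$, then it is not, unless 3SAT has polynomial-size circuits for infinitely many input lengths. It is NP-complete if patterns witnessing large $\kappa$ can be generated in polynomial time.

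The first part extends both Lenstra's theorem and the polynomial case of the trichotomy of Kimura and Makino. For variables without bounds, the hardness holds in the strong sense. In particular, unbounded two-variable-per-inequality (TVPI) systems and Horn systems have no pseudo-polynomial algorithm unless P = NP.

**Keywords:** Integer linear system, Sign pattern, Dichotomy, Perfect matching, Cathedral theorem

## 1. Introduction

**Integer linear systems**

An integer linear system is given by $A\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, and bounds $l\in(\mathbb Z\cup\{-\infty\})^n$ and $u\in(\mathbb Z\cup\{+\infty\})^n$. The problem ILS asks for a vector satisfying

$$Ax\ge b,\qquad l\le x\le u,\qquad x\in\mathbb Z^n,$$

or a report that there is none. Numbers are written in binary, and $N$ denotes the input length.

Lenstra [15] solved ILS in polynomial time for fixed $n$. A system is *TVPI* if each row has at most two nonzero entries, and *Horn* if each row has at most one positive entry. Over the domain $\{0,\dots,d-1\}$, both kinds are pseudo-polynomially solvable (see [9, 10]), but their intersection is already NP-hard [14].

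Kimura and Makino [10] unified the pseudo-polynomial results through an index $\eta$, the value of a linear program defined by the sign pattern of $A$. Over the domain $\{0,\dots,d-1\}$, the systems with a given value of $\eta$ are solvable in linear time if $\eta<1$, weakly NP-hard and pseudo-polynomially solvable if $\eta=1$, and strongly NP-hard if $\eta>1$.

Their hardness results concern all patterns of a given index taken together, and do not tell which patterns are hard. Their polynomial class consists of the matrices with an elimination ordering, and it misses even some matrices with two columns. Later work on sign patterns has studied the connectivity of the solution set [11, 18, 19]. Another line of research restricts the support of $A$ together with the size of its entries [3, 5]. We know of no earlier classification of sign patterns by polynomial solvability.

**An index for polynomial solvability**

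For a matrix $A$, consider the digraph on its columns that has an arc $j\to j'$ whenever $a_{ij}<0<a_{ij'}$ for some row $i$. We call a set of columns, some of them negated, *coherent* if the digraph of the resulting submatrix is strongly connected. Define

$$\kappa(A)=\text{the maximum size of a coherent set.}$$

This index depends only on the set of sign vectors of the rows. Clearly $\kappa(A)\le n$. Moreover, $\eta<1$ implies $\kappa=1$, while $\kappa=1$ allows arbitrarily large $\eta$ (see Section 6).

A class of sign patterns is *closed* if it is closed under taking submatrices and repeating rows; the order of rows and columns is immaterial. Examples are the TVPI patterns, the Horn patterns, the patterns with at most $k$ columns, and those with $\eta\le\gamma$. Let $\mathrm{ILS}(\mathcal C)$ be the restriction of ILS to matrices whose sign pattern lies in $\mathcal C$.

**Main results of this paper**

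**Theorem 1.** *For every fixed $k$, the systems with $\kappa(A)\le k$ can be solved in deterministic polynomial time.*

No restriction is placed on the coefficients, the bounds, or the number of nonzero entries in a row. The degree of the polynomial depends on $k$. Conversely, every large coherent set encodes a hard problem.

**Theorem 2.** *There are a constant $c$ and a polynomial-time algorithm with the following property. Its input is a 3-CNF $\varphi$ of length $s\ge2$, a sign pattern $\Sigma$, and a coherent set $X$ of $\Sigma$ with $|X|\ge s^c$. Its output is a system $Ax\ge b$ such that*

1. *the sign pattern of $A$ arises from $\Sigma$ by keeping the columns of $X$ and selecting at most $2|X|$ rows, with repetition allowed,*
2. *the entries of $A$ and $b$ are polynomially bounded in $|X|$, and*
3. *the system has a solution in $\mathbb Z^X$ if and only if $\varphi$ is satisfiable.*

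*The same holds over a domain $\{0,\dots,d-1\}$, except that $d$ and $b$ then only have polynomial bit length.*

Call $\mathcal C$ *constructible* if a member of $\mathcal C$, together with a coherent set of size at least $s$, can be computed in time polynomial in $s$.

**Theorem 3.** *Let $\mathcal C$ be a closed class of sign patterns.*

1. *If $\kappa$ is bounded on $\mathcal C$, then $\mathrm{ILS}(\mathcal C)$ is polynomially solvable.*
2. *If $\kappa$ is unbounded on $\mathcal C$, then $\mathrm{ILS}(\mathcal C)$ is not polynomially solvable, unless 3SAT has polynomial-size circuits for infinitely many input lengths. If $\mathcal C$ is constructible, then $\mathrm{ILS}(\mathcal C)$ is NP-complete.*

*Part 2 holds both over domains $\{0,\dots,d-1\}$ with $d$ in binary, and for variables without bounds with $A$ and $b$ in unary.*

The nonuniform hypothesis appears because an arbitrary class may contain large coherent sets only at very sparse sizes. We also obtain a negative answer, assuming P ≠ NP, to the question in [10] of whether unbounded systems with $\eta=1$, or unbounded TVPI systems, are pseudo-polynomially solvable.

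**Corollary 1.** *For variables without bounds, ILS is strongly NP-complete even for matrices that are both TVPI and Horn and have $\eta=1$.*

Theorem 1 is the main contribution. Its proof views the sign pattern as a graph with a perfect matching, and has three steps.

First, we show that deleting a bounded number of variables yields a balanced Tutte barrier. This uses the cathedral theorem of Lovász [16, 13] and a separator lemma. The lemma is an analogue of known results on digraphs without long cycles [1, 12], and its proof begins with a standard bramble argument [17].

Second, we show that a deleted variable can be recovered by calling Lenstra's algorithm between two solutions of relaxed systems. The use of boxes spanned by two points is inspired by Bárány and Lehel [2].

Third, we avoid the quasi-polynomial cost of nested binary searches. We do so by a recursion that discards half of a list of candidates, combined twice with reweighting in the manner of Clarkson [4].

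Theorem 2 is comparatively easy. It is a reduction from simultaneous incongruences [20], in the spirit of the hardness results for Diophantine approximation [14, 6].

Section 2 collects facts on matchings. Section 3 describes the patterns with bounded $\kappa$, and Section 4 proves Theorem 1. Section 5 proves the hardness results, and Section 6 discusses the scope of the dichotomy.

## 2. Preliminaries

Let $V=\{1,\dots,n\}$ be the set of variables. Each variable $j$ has two *literals* $j$ and $\bar j$, and we write $x_{\bar j}=-x_j$. We identify row $i$ with the set $\{j:a_{ij}>0\}\cup\{\bar j:a_{ij}<0\}$. A row that holds at $x$ also holds at $x'$ if $x'_\ell\ge x_\ell$ for all its literals $\ell$. Logarithms are to base 2.

All our graphs are simple graphs on the literals of a set of variables, and contain the perfect matching $M$ formed by the edges $j\bar j$. The graph $G(A)$ has, besides $M$, an edge between any two literals in a common row. For a set $B$ of variables, $G[B]$ is the subgraph induced by their literals, and $G-B$ is the subgraph induced by the other literals.

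A set $X$ of literals is *consistent* if it has at most one literal of each variable. The digraph $D[X]$ on such a set has an arc $u\to w$, for $u\ne w$, if $\bar uw$ is an edge. We call $X$ *coherent* if $D[X]$ is strongly connected, and let $\kappa(G)$ be the maximum size of a coherent set. Then $\kappa(G(A))=\kappa(A)$. Complementing all literals of a coherent set gives a coherent set.

A *path* is a directed path $u_1\to\dots\to u_t$ in some $D[X]$. It corresponds to the $M$-alternating path $u_1,\bar u_1,\dots,u_t,\bar u_t$. In the same way, directed cycles correspond to $M$-alternating cycles. Hence the alternating cycles determine the coherent sets, and each has at most $\kappa(G)$ variables.

An edge is *allowed* if it lies in a perfect matching, that is, in $M$ or on an alternating cycle. The variable sets of the components formed by the allowed edges are the *elementary components*. The graph is *elementary* if there is only one. The variables of a coherent set lie in one elementary component.

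A *saturation* of $G$ is a maximal supergraph with the same vertices and the same perfect matchings. It has the same coherent sets and elementary components as $G$. A graph that is its own saturation is *saturated*.

A *barrier* is a set $S$ of literals such that $G-S$ has exactly $|S|$ odd components. In every perfect matching, exactly one edge leaves each odd component, and no edge leaves an even component. The variable whose $M$-edge leaves an odd component is its *base*.

A barrier is *full* if every component $Q$ of $G-S$ is factor-critical, meaning that $Q-q$ has a perfect matching for every $q\in Q$. In that case, for $s\in S$, let $K_s$ be the component containing $\bar s$, and let $V_s$ be the set of variables with a literal in $K_s$. The sets $V_s$ partition the variables.

We use the following classical results.

**Theorem 4** ([16, Chapters 3 and 5]; for (c), see also [13, Theorem 6]).

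(a) *Every barrier is contained in a full barrier.*

(b) *In an elementary graph $G$, the relation "$u=w$, or $G-u-w$ has no perfect matching" is an equivalence relation. Its classes are barriers.*

(c) *A nonempty saturated graph consists of a saturated elementary graph, called its foundation, and one possibly empty saturated graph for each class $S$ of the foundation, called the tower over $S$. Every vertex of this tower is joined to every vertex of $S$, and there are no further edges. The foundation is an elementary component.*

Standard matching algorithms compute all these objects in polynomial time. In an elementary graph, an edge is allowed if and only if its ends lie in different classes. If the graph is also saturated, then each class is a clique.

**Lemma 1.** *Let $S$ be a barrier and $Q$ a component of $G-S$. If $G[B]$ is elementary and has literals both inside and outside $Q$, then $Q$ is odd and $B$ contains its base.*

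*Proof.* Some allowed edge of $G[B]$ leaves $Q$. If it is in $M$, we are done. Otherwise, exchange $M$ along an alternating cycle of $G[B]$ through this edge. The result is a perfect matching of $G$. Thus $Q$ is odd, and the $M$-edge leaving $Q$ has been exchanged. □

From now on we fix $k$, and put $\nu=k2^k$ and $z=8k+5$. All constants may depend on $k$. Let $\mathcal N(v)$ be the set of variables that occur in a coherent set together with the variable $v$.

**Lemma 2.** *If $\kappa(G)\le k$, then $|\mathcal N(v)|\le\nu$.*

*Proof.* Consider the maximal coherent sets containing the literal $v$. The union of two of them is inconsistent, since otherwise it would be coherent. Choose a literal of every variable uniformly at random. Each of these sets is entirely chosen with probability at least $2^{-k}$, and these events are disjoint. Hence there are at most $2^k$ such sets. □

## 3. Sign patterns with bounded index

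Elementary components can be arbitrarily large when $\kappa$ is bounded, so we cannot simply apply Lenstra's algorithm to them.

**Example 1.** For $i=1,\dots,t$, take rows with the signs of

$$w_i\le x_i,\quad w_{i+1}\le x_i,\quad x_i\le y_i,\quad x_i\le-y_i,\quad y_i\le w_i,\quad -y_i\le w_{i+1}.$$

Up to complementation, the only cycles are $w_i\to x_i\to y_i\to w_i$ and $w_{i+1}\to x_i\to\bar y_i\to w_{i+1}$. They connect all variables, so the graph is elementary. But the two cycles through $x_i$ disagree on $y_i$, and hence $\kappa\le5$.

We first show that elementary components have small separators.

**Lemma 3.** *Let $\kappa(G)\le k$, and give the variables nonnegative weights. There is a set $Z$ of at most $z$ variables such that no elementary component of $G-Z$ has more than half of the total weight.*

*Proof.* Call a set $B$ of variables *heavy* if $G[B]$ is elementary and $B$ has more than half of the weight. Any two heavy sets intersect. Suppose that no $8k+5$ variables meet all heavy sets.

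*Step 1: a path meeting all heavy sets.* In an elementary graph, each literal $u$ has a path to some literal of any given variable. Otherwise some alternating cycle would contain both a reachable and an unreachable variable. We could then follow a path from $u$ until it first meets a variable of this cycle, and continue around the cycle in the appropriate direction, a contradiction.

Choose a longest path $P$ for which some heavy set $B$ meets $P$ only in its last variable. If a heavy set $B'$ missed $P$, we could extend $P$ inside $G[B]$ until it first meets $B'$. Hence $P$ meets every heavy set.

For a segment $P'$ of $P$, let $\tau(P')$ be the least number of variables needed to meet all heavy sets that meet $P'$. This function is subadditive, is at most 1 on a single literal, and satisfies $\tau(P)\ge8k+6$. We can therefore cut $P$ into consecutive segments $P_0,I_1,P_1,I_2,P_2$ with $|I_1|=|I_2|=k$ and $\tau(P_i)\ge2k+2$ for each $i$.

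It follows that for every set $Y$ of at most $2k+1$ variables, $G-Y$ has a unique heavy elementary component $H(Y)$, and $H(Y)$ meets each of $P_0,P_1,P_2$. Let $Y$ be the set of variables of $I_1$ and $I_2$, and put $H=H(Y)$.

*Step 2: two classes.* Shorten $P$ to its literals over $H$, and add to $G[H]$ the edges needed to make this a path $P^*$. For $i=1,2$, let $e_i=\bar u_iw_i$ be the edge of $P^*$ that skips $I_i$. An alternating cycle through $e_i$ in the enlarged graph would expand to one in $G$ with more than $k$ variables. So $e_i$ is not allowed.

Let $H^*$ be a saturation of the enlarged graph. It is elementary, and both ends of $e_i$ lie in one class $S_i$. Exchanging $M$ along the part of $P^*$ from $w_1$ to $\bar u_2$ gives a perfect matching of $H^*-w_1-\bar u_2$. Hence $S_1\ne S_2$. The classes are cliques, so $S_2$ lies in one component $Q$ of $H^*-S_1$, and $S_1$ lies in one component $Q'$ of $H^*-S_2$. By Lemma 1, all components of $H^*-S_1$ and of $H^*-S_2$ are odd.

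*Step 3: a separating variable.* Walk along $P^*$ away from $e_1$, in either direction. The first edge lies in $M$ and enters a component of $H^*-S_1$. If the walk leaves this component, it does so by an edge outside $M$ that ends in $S_1$, and the next edge again lies in $M$. Thus every component is entered through its only leaving $M$-edge. As $e_2$ lies in $Q$, the part of $P^*$ before $e_1$ avoids $Q$. By symmetry, the part after $e_2$ avoids $Q'$.

The graph $H^*-Q$ is connected, contains $S_1$, and avoids $S_2$. So it lies in $Q'$, and the part of $P^*$ after $e_2$ lies in $Q$.

Let $v$ be the base of $Q$. The set $H(Y\cup\{v\})\subseteq H$ meets both $P_0$ and $P_2$ but avoids $v$. This contradicts Lemma 1 in $H^*$. □

**Definition 1.** A *split* of $G$ is a partition $(O,T)$ of the variables, together with a barrier $S$ of $G[O]$, such that every edge between $G[O]$ and $G[T]$ has an end in $S$. Either side may be empty.

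We record some immediate properties.

- By Theorem 4(a), the barrier $S$ may be taken full.
- By Lemma 1, no elementary component meets both sides.
- A split of a supergraph on the same vertices is a split of $G$.
- If $(O,T)$ is a split of $G$ and $(O',T')$ is a split of $G[T]$, then $(O\cup O',T')$ is a split of $G$, with the union of the two barriers.
- In a saturated graph, the tower over a class $S$ is the side $T$ of a split with barrier $S$. Indeed, each other tower has an even number of vertices and is attached to a clique, hence to a single component of the foundation minus $S$.

**Lemma 4.** *Give the variables nonnegative weights of total $\omega>0$, and let $0<\gamma\le1/4$. In polynomial time we can find one of the following:*

(i) *a split whose sides both have weight at least $\gamma\omega$;*

(ii) *a split $(O,T)$ in which $O$ has weight less than $\gamma\omega$, and a saturation of $G[T]$ whose towers all have weight less than $\gamma\omega$.*

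*Proof.* Saturate $G$. While the current graph has a tower of weight more than $(1-\gamma)\omega$, pass to this tower. Composing the corresponding splits gives a split $(O,T)$ in which $O$ has weight less than $\gamma\omega$. If a tower of the final graph has weight at least $\gamma\omega$, one more composition gives (i). Otherwise we have (ii). □

**Definition 2.** A variable $v$ is *local* in $G$, with *window* $W$, if $W$ is a set of at most $\nu^2$ variables with the following property. For every coherent set $X\ni v$, the window contains the variables of $X$, and also those of every clique that contains $\bar u$ and $w$ for some distinct $u,w\in X$.

A local variable stays local, with the restricted window, when other variables are deleted. The next lemma is our main structural result.

**Lemma 5.** *There are constants $0<\gamma\le1/4$ and $n_0$ with the following property. If $G$ has $n>n_0$ variables and $\kappa(G)\le k$, then in polynomial time we can find*

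- *a split $(O,T)$ of $G$ with $|O|\le\gamma n$,*
- *a set $Z\subseteq T$ of at most $z$ variables that are local in $G[T]$, with their windows, and*
- *a split of $G[T\setminus Z]$ whose sides both have at most $(1-\gamma)n$ variables.*

*Proof.* Put $\rho=z\nu$, $\gamma=1/(12\rho^3)$ and $n_0=12z$. Apply Lemma 4 with unit weights. In case (i) we are done with $O=Z=\emptyset$. So assume (ii). Let $G^*$ be the saturation of $G[T]$, and let $K$ be the variable set of its foundation.

*Locality.* Let $v\in K$ and $W=\bigcup_{j\in\mathcal N(v)}\mathcal N(j)$, computed in $G[T]$. Consider a coherent set $X\ni v$ and a clique containing $\bar u$ and $w$ for distinct $u,w\in X$. The edge $\bar uw$ is an allowed edge of the foundation, so its ends lie in different classes. Therefore the clique contains no vertex of a tower. Each further literal of the clique lies in a different class from $\bar u$ or from $w$, and is thus joined to one of them by an allowed edge. Its variable then lies in $W$. By Lemma 2, $v$ is local with window $W$.

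*The separator.* Give each variable of $K$ weight 1. Add the number of variables of each tower to the weight of the variable of one literal in its class. The total weight is $|T|$, and each weight is at most $1+2\gamma n$. Find by enumeration a set $Z\subseteq K$ as in Lemma 3 for $G^*[K]$, and put $F=G^*[K\setminus Z]$. The weight of $F$ is

$$\omega\ge(1-\gamma)n-z(1+2\gamma n)\ge 2n/3.$$

Each elementary component of $F$ has weight at most $n/2$. It is a proper subset of $K$, so some alternating cycle of $G^*[K]$ meets it without being contained in it. This cycle must meet $Z$. Thus each component meets $\bigcup_{v\in Z}\mathcal N(v)$, and $F$ has at most $\rho$ elementary components.

Apply Lemma 4 to $F$ with parameter $1/(4\rho)$. In case (ii), the foundation would have weight at most $n/2$, and there would be at most $\rho-1$ nonempty towers. This gives $\omega<n/2+\omega/4$, contradicting $\omega\ge2n/3$. Hence $F$ has a split $(O',T')$, with barrier $S'$, whose sides both have weight at least $n/(6\rho)$.

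*Restoring the towers.* Add a tower of $G^*$ to the side $T'$ if its class has a literal over $T'$, and to the side $O'$ otherwise.

In the first case, all literals of the class over $O'$ lie in $S'$, because the class is a clique. In the second case, the tower has an even number of vertices and is attached to at most one component of $F[O']-S'$, so $S'$ remains a barrier. We have obtained a split of $G^*-Z$, and thus of $G[T\setminus Z]$.

A tower is put on a different side from its weight only if its class meets two elementary components of $F$. For any two such components, at most one class meets both. To see this, suppose that two classes $S\ne\tilde S$ do. Then $\tilde S$ lies in one component $Q$ of $G^*[K]-S$. By Lemma 1, both elementary components contain the base of $Q$, which is impossible.

So at most $\rho^2$ towers change sides, and each side has at least $n/(6\rho)-\rho^2\gamma n\ge\gamma n$ variables. □

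We also need to divide a given full barrier.

**Lemma 6.** *Let $G$ have $n$ variables and $\kappa(G)\le k$, and let $S$ be a full barrier. In polynomial time we can partition $S$ into $S_0,S_1,S_2$, with $|S_0|\le z$, such that the following holds. The sets $O=\bigcup_{s\in S_1}V_s$ and $T=\bigcup_{s\in S_2}V_s$ have at most $3n/4$ variables each, and $(O,T)$ is a split of $G[O\cup T]$ with barrier $S_1$.*

*Proof.* For $s\in S$, give the variable of $s$ weight $|V_s|$. Give all other variables weight 0. Take $Z$ from Lemma 3, and let $S_0=\{s:V_s\cap Z\ne\emptyset\}$.

On $S\setminus S_0$, draw an arc $s\to s'$, for $s\ne s'$, if $s'$ has a neighbor $q$ in $K_s$. Comparing $M$ with a perfect matching of $K_s-q$ gives an alternating path $s,\bar s,\dots,q,s'$ whose interior lies in $K_s$. Hence every directed cycle lifts to an alternating cycle of $G-Z$. Each strong component of this digraph therefore has weight at most $n/2$.

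List the strong components so that all arcs between them point backwards. Let $S_1$ be the shortest initial union of weight at least $n/4$, or everything if there is none. Let $S_2$ be the rest. No arc goes from $S_1$ to $S_2$, which gives the split. □

## 4. Integer linear systems with bounded index

In this section we prove Theorem 1. Let $G=G(A)$ satisfy $\kappa(G)\le k$. By [8], we may replace infinite bounds by finite ones of polynomial bit length. We call the resulting set $\{x\in\mathbb Z^V:l\le x\le u\}$ the *initial box*.

### 4.1. A decomposition tree

We construct a rooted tree from $G$ alone. Each node is a pair $\alpha=(V_\alpha,S_\alpha)$, where $V_\alpha\subseteq V$, and the *objective* $S_\alpha$ is either empty or a full barrier of $G[V_\alpha]$. The root is $(V,\emptyset)$. There are four kinds of nodes.

- A *leaf* has at most $n_0$ variables.
- A *split node* has a split $(O,T)$ of $G[V_\alpha]$ with a full barrier $S'$. Its children are $(O,S')$ and $(T,S'')$, where either $S_\alpha=S''=\emptyset$ or $S_\alpha=S'\cup S''$.
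- An *elimination node* has $S_\alpha=\emptyset$ and a local variable $v$ of $G[V_\alpha]$. Its child is $(V_\alpha\setminus\{v\},\emptyset)$.
- A *peeling node* has a literal $s\in S_\alpha$. Its children are $(V_\alpha,\emptyset)$ and $(V_\alpha\setminus V_s,S_\alpha\setminus\{s\})$.

A new node with at most $n_0$ variables becomes a leaf. A larger node with empty objective is expanded by Lemma 5, using one split, at most $z$ eliminations, and one more split. A larger node with nonempty objective is expanded by Lemma 6, peeling the literals of $S_0$ and then splitting. We repeat this at the nodes left unexpanded.

After any new node, the number of variables on each branch falls by a factor $1-\gamma$ within $2z+2$ levels. The tree therefore has height $h=O(\log n)$. Every node has at most two children, so the tree can be built in polynomial time.

A *task* at $\alpha$ is a system in the variables $V_\alpha$ whose rows are cliques of $G[V_\alpha]$. Every task below arises from the input by deleting rows, tightening bounds, and substituting values from the initial box. Its length is thus polynomial in $N$.

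A *result* for a task is either a solution or the symbol $\bot$. The symbol $\bot$ does not by itself assert infeasibility. A result $y$ *settles* a point $x\in\mathbb Z^V$ if

- the restriction of $x$ to $V_\alpha$ is not a solution of the task, or
- $y\ne\bot$ and $y_s\ge x_s$ for all $s\in S_\alpha$.

**Lemma 7.** *Two results for a task can be merged in polynomial time into one that settles every point settled by either. At a leaf, a result that settles all points can be computed in polynomial time.*

*Proof.* The first statement is clear unless $S_\alpha\neq\emptyset$ and both results are solutions. In that case, for each $s\in S_\alpha$, copy the variables of $V_s$ from a solution in which the literal $s$ is larger. Every row is a clique, so it lies in $K_s\cup S_\alpha$ for some $s$. On this set, the new point is at least the solution chosen for $s$. Hence the new point is a solution.

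At a leaf, maximize $\sum_{s\in S_\alpha}x_s$ by Lenstra's algorithm, and return $\bot$ if the task is infeasible. By the first statement, a maximizer settles all points. □

The next lemma is the key to elimination nodes.

**Lemma 8.** *Consider a task at an elimination node with variable $v$ and window $W$. Let $y^-$ satisfy all rows not containing $\bar v$, and let $y^+$ satisfy all rows not containing $v$. Assume that both are integral and satisfy the bounds of the variables other than $v$, and that $y^-_v\le y^+_v$. In polynomial time we can either find a solution, or conclude that no solution lies between $y^-$ and $y^+$ in all coordinates of $W$.*

*Proof.* Choose a set $L\ni v$ consisting of one literal of each variable, such that $y^-_\ell\le y^+_\ell$ for all $\ell\in L$. In $D[L]$, let $R$ be the set reachable from $v$, and let $X$ be the strong component of $v$. Then $|X|\le k$. Fix the variables of $R\setminus X$ as in $y^+$, and those of $L\setminus R$ as in $y^-$. Solve the task in the remaining variables by Lenstra's algorithm.

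Suppose that a solution $x^*$ lies between $y^-$ and $y^+$ on $W$. Let $x$ agree with $x^*$ on $X$ and take the fixed values elsewhere. It satisfies the bounds, and $y^-_\ell\le x_\ell\le y^+_\ell$ for all $\ell\in L$. It suffices to show that $x$ satisfies every row $C$.

If $C$ contains no $\bar u$ with $u\in R$, then $\bar v\notin C$ and $x\ge y^-$ on $C$, so $C$ holds. Otherwise $C\cap L\subseteq R$, by the definition of the arcs. If in addition $C\cap X=\emptyset$, then $v\notin C$ and $x\ge y^+$ on $C$, so $C$ again holds.

In the remaining case, $C$ contains some $w\in X$. Every $u\in R$ with $\bar u\in C$ has an arc to $w$, and hence lies in $X$. There is at least one such $u$, so all variables of $C$ lie in $W$ by locality. A literal of $C$ whose variable is not in $X$ is now of one of two types:

- it lies in $R\setminus X$, and has its value from $y^+$; or
- it is the complement of a literal of $L\setminus R$, and has its value from $y^-$.

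In both cases it has the larger of its two values in $y^-$ and $y^+$. Thus $x\ge x^*$ on $C$. □

### 4.2. Settling half of a list

We use a positive-fraction version of the Erdős–Szekeres theorem. For intervals, write $J\le J'$ if $\max J\le\min J'$.

**Lemma 9.** *For each $p$ there is $\varepsilon_p>0$ with the following property. In any nonempty list $\Omega$ of points of $\mathbb Z^p$, we can find in polynomial time sublists $\Omega_1,\Omega_2,\Omega_3$, not necessarily disjoint, each of length at least $\varepsilon_p|\Omega|$. Their bounding boxes satisfy, in each coordinate, either $B_1\le B_2\le B_3$ or $B_3\le B_2\le B_1$.*

*Proof.* Put $r=2^{2^p}+1$ and $g=4pr$. If $|\Omega|<g$, take the same single point three times.

Otherwise, sort the list by each coordinate, breaking ties arbitrarily, and cut each order into $g$ consecutive groups of at most $2|\Omega|/g$ points. Label each point by its $p$ group numbers. Call a label *popular* if at least $|\Omega|/(2g^p)$ points carry it. More than half of the points have popular labels.

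Take a maximal family of popular labels that pairwise differ in every position. If it had fewer than $r$ members, then fewer than $pr$ groups would contain all points with popular labels. These groups hold at most $|\Omega|/2$ points, a contradiction.

By [7], a sequence of $a^2+1$ distinct numbers has a monotone subsequence of length $a+1$. Sort the family by its first position, and apply this fact to each further position. We obtain three labels that are strictly monotone in every position. Their points form the required sublists. □

An elimination node *tests* the variables of its window, a peeling node tests the variable of $s$, and other nodes test nothing. Let $U(\alpha,t)$ be the set of variables tested at the nodes of the subtree of $\alpha$ that are at distance less than $t$ from $\alpha$. Then $|U(\alpha,t)|\le2^t\nu^2$.

**Definition 3.** A *$t$-solver* receives a task at a node $\alpha$. It may *call* tasks at the descendants exactly $t$ levels below $\alpha$, and each call returns an arbitrary result for the called task. The solver outputs a result $y$ and an *event* $E\subseteq\mathbb Z^V$. The event is a Boolean combination of *tests* $x_j\ge\theta$ with $j\in U(\alpha,t)$. We require:

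$(*)$ if $x\in E$ is settled by all results returned by the calls, then $x$ is settled by $y$.

The *cost* is the number of calls plus the number of tests. The running time does not include the time for answering calls.

Two outputs for the same task can be combined by merging their results and taking the union of their events. This preserves $(*)$.

Since events depend only on the coordinates in $U(\alpha,t)$, we specify points only on these coordinates. All listed values are taken from the initial box.

**Lemma 10.** *There is a constant $c$ such that, given a nonempty list $\Omega$ of points, some $t$-solver of cost at most $c^t$ outputs an event containing at least half of $\Omega$. Its running time is polynomial in $N$, $2^t$ and $|\Omega|$.*

*Proof.* We use induction on $t$. If $t=0$, call the task itself. If $\alpha$ is a leaf, use Lemma 7. In both cases take $E=\mathbb Z^V$.

Otherwise we describe a *round*, whose event contains a constant fraction $\varepsilon>0$ of the given list. A round runs the $(t-1)$-solver at most twice and adds a bounded number of tests. Repeating it at most $\lceil1/\varepsilon\rceil$ times on the points not yet covered proves the lemma. In checking $(*)$, we consider only points that are settled by all results of calls.

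*Split node.* The first child receives the rows that involve only variables of $O$. Run it on $\Omega$, obtaining $(y^1,E_1)$. If $y^1=\bot$, output $(\bot,E_1)$.

Otherwise substitute $y^1$ into the other rows, and run the second child on $\Omega\cap E_1$, obtaining $(y^2,E_2)$. Output the event $E_1\cap E_2$. The result is the solution $(y^1,y^2)$, or $\bot$ if $y^2=\bot$.

The rows given to the second child meet $G[O]$ only in $S'$. A solution $x\in E_1$ satisfies $x\le y^1$ on $S'$, so its restriction solves the second task. This proves $(*)$. The event contains at least a quarter of $\Omega$.

*Peeling node.* Let $\theta$ be a median of the values $x_s$ over $\Omega$. The first child receives the task with the additional bound $x_s\ge\theta$. Run it on the points with $x_s\ge\theta$, obtaining $(y^1,E_1)$. If $y^1=\bot$, output $(\bot,E_1\cap\{x_s\ge\theta\})$.

Otherwise form the second task by deleting the rows that meet $K_s$, and substituting $\theta$ for $x_s$ in the others. Run it on the points with $x_s\le\theta$, obtaining $(y^2,E_2)$. Output the event $E_2\cap\{x_s\le\theta\}$. If $y^2=\bot$, the result is $\bot$. If not, take $V_s$ from $y^1$, and take every other $V_{s'}$ from whichever of $y^1,y^2$ is larger at $s'$. Since $y^1_s\ge\theta$, the proof of Lemma 7 shows that this is a solution.

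Every solution with $x_s\le\theta$ restricts to a solution of the second task, so $(*)$ holds. In all cases the event contains at least a quarter of $\Omega$.

*Elimination node.* Apply Lemma 9 to the coordinates in $W$, numbered so that $B_1\le B_2\le B_3$ in coordinate $v$. Form two tasks for the child.

- For the first, delete the rows containing $\bar v$, substitute for $x_v$ its largest value in $B_1$, and intersect the other bounds with $B_1$.
- For the second, delete the rows containing $v$, substitute for $x_v$ its smallest value in $B_3$, and intersect the other bounds with $B_3$.

Every solution in $B_1$ restricts to a solution of the first task, and every solution in $B_3$ restricts to a solution of the second. Run the two tasks on $\Omega_1$ and $\Omega_3$, respectively. If the run on $\Omega_i$ gives $(\bot,E_i)$, output $(\bot,E_i\cap B_i)$.

Otherwise the two solutions, extended by the substituted values, are points $y^-$ and $y^+$ as in Lemma 8. The box $B_2$ lies between them on $W$. Hence we either find a solution $y$ and output $(y,\mathbb Z^V)$, or output $(\bot,B_2)$. In all cases $(*)$ holds, and the event contains at least $\varepsilon_{|W|}|\Omega|/2$ points of the list. □

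### 4.3. From lists to polynomial time

A *grid of size $Q$* is a product $\Gamma=\prod_{j\in U(\alpha,t)}\Gamma_j$ of nonempty sets of at most $Q$ integers each. Each factor is given as a list or as an interval, and lies within the corresponding bounds of the initial box. An event *covers* $\Gamma$ if it contains all its points.

For a function $\psi\ge1$ that is nondecreasing in both arguments, consider the following statement.

$\mathcal P(\psi)$: There is a constant $c\ge1$ such that, for all $t\ge1$ and $Q\ge2$, a $t$-solver can cover any given grid of size $Q$ with cost at most $c^t\log Q$ and in time at most $\psi(t,Q)\,(2^tN\log Q)^c$.

**Lemma 11.** *$\mathcal P(\psi_0)$ holds for $\psi_0(t,Q)=Q^{c_0^t}$ with some constant $c_0\geq 2$.*

*Proof.* Put $U=U(\alpha,t)$, and list the at most $Q^{|U|}$ points of the grid. Apply Lemma 10 repeatedly to the points not yet covered. After at most $1+|U|\log Q$ repetitions, none remain. □

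This solver has small cost but is very slow. The next lemma reduces the running time while keeping the form of the cost bound.

**Lemma 12.** *If $\mathcal P(\psi)$ holds, then $\mathcal P(\psi')$ holds for*

$$\psi'(t,Q)=\psi\bigl(\lfloor\log t\rfloor+1,\;2^{at}\bigr),$$

*where $a$ is a constant.*

*Proof.* Let $c$ be the constant of $\mathcal P(\psi)$, and choose an integer $a\ge1$ with $2^a\ge2(2ac)^2$. Put $q=2^{at}$, $t'=\lfloor\log t\rfloor+1$, and $U=U(\alpha,t)$.

*Grids of size $q$.* Divide the $t$ levels into $\lceil t/t'\rceil$ layers of at most $t'$ levels each. Use the solver of $\mathcal P(\psi)$ in each layer, answering its calls by the solver of the next layer. Only the calls of the last layer remain as calls. Output the result of the top solver and the intersection of all events produced.

This intersection covers the grid. Property $(*)$ follows by induction from the last layer upwards. Since $t<2^{t'}$ and $t'\le t$, the cost is at most

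$$(c^{t'}at)^{\lceil t/t'\rceil}\le(2ac)^{2t}\le q/2.$$

At most $tq$ solvers are run, so the time is $\psi(t',q)(2^tN)^{O(1)}$.

*An arbitrary grid $\Gamma$ of size $Q$.* Give weight 1 to every value in every factor $\Gamma_j$. Perform the following iteration $R=\lfloor4|U|\log Q\rfloor+1$ times.

1. Let $\omega_j$ be the total weight of $\Gamma_j$. For $i=1,\dots,q$, put into $\Gamma'_j$ the least value at which the cumulative weight reaches $i\omega_j/q$. A *gap* is a maximal run of consecutive values of $\Gamma_j$ outside $\Gamma'_j$. Each gap has weight at most $\omega_j/q$ and is followed by a value of $\Gamma'_j$.
2. Cover $\Gamma'=\prod_j\Gamma'_j$ by the solver above, obtaining an event $E$ with at most $q/2$ tests.
3. For each test $x_j\ge\theta$ of $E$, *mark* the gap that immediately precedes the least value of $\Gamma'_j$ that is at least $\theta$, if there is such a gap. Double the weights in all marked gaps.

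Finally, combine the outputs of all iterations.

Suppose that a point $x\in\Gamma$ has no coordinate in a marked gap. Rounding its coordinates up to $\Gamma'$ changes the outcome of no test, and so $x\in E$. Therefore, if $x\in\Gamma$ lies in none of the $R$ events, the product of the weights of its coordinates is at least $2^R$ at the end.

On the other hand, an iteration that marks $m_j$ gaps of $\Gamma_j$ multiplies $\prod_j\omega_j$ by at most $\prod_j(1+m_j/q)\le e^{1/2}$. Such a point would thus give

$$2^R\le Q^{|U|}e^{R/2}.$$

This contradicts the choice of $R$, since $\log(2/\sqrt e)>1/4$. Hence the union of the events covers $\Gamma$.

The total cost is at most $Rq/2=2^{O(t)}\log Q$. The weights on each factor are constant on at most $Rq+1$ runs and have $O(R)$ bits. So Steps 1 and 3 take time polynomial in $N$, $2^t$ and $\log Q$, also when the factors are given as intervals. □

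*Proof of Theorem 1.* Applying Lemma 12 to Lemma 11 gives $\mathcal P(\psi_1)$, where

$$\psi_1(t,Q)=2^{at\,c_0^{\lfloor\log t\rfloor+1}}\le2^{(2t)^\beta}$$

for a constant $\beta$. A second application gives $\mathcal P(\psi_2)$, where

$$\psi_2(t,Q)\le2^{(2\log t+2)^\beta}=2^{O(t)}.$$

Run this last solver on the input system at the root, with $t=h+1=O(\log n)$. As the grid, take the projection of the initial box, so that $\log Q$ is polynomial in $N$. The running time is then polynomial in $N$.

The tree has no nodes at depth $h+1$, so the solver makes no calls. By $(*)$, its result settles every point of the initial box. Hence the result is a solution, or it is $\bot$ and the system is infeasible. □

## 5. Integer linear systems with unbounded index

*Proof of Theorem 2.* We first recall the reduction to simultaneous incongruences [20]. Assign the first primes to the variables of $\varphi$. An integer $\xi$ encodes the assignment in which a variable is true if and only if its prime divides $\xi$. Each clause forbids certain residues modulo the product of its at most three primes. Thus $\varphi$ is satisfiable if and only if some $\xi$ satisfies a system

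$$\xi\not\equiv r_i\pmod{\mu_i}\qquad(i=1,\dots,p),\tag{1}$$

where $\mu_i\ge2$, $0\le r_i<\mu_i$, and both $p$ and the $\mu_i$ are polynomially bounded in $s$. Choose $c$ so that $n:=|X|\ge\max\{2,4p\}$.

Negate columns so that $X$ consists of positive literals. Take a spanning out-tree and a spanning in-tree of $D[X]$ with the same root. Their union $D'$ is strongly connected and has at most $2n$ arcs. As a union of two trees it is 4-colorable, so it has $p$ pairwise nonadjacent vertices. Call these *probes*, and assign one incongruence of (1) to each. Call the other vertices *anchors*.

For an anchor $j$, put $y_j=x_j$ and $\lambda_j=1$. For a probe $j$ with data $(\mu,r)$, put $y_j=\mu x_j/(\mu+1)$ and $\lambda_j=\mu+1$. To each arc $u\to w$ of $D'$ we associate the inequality

$$\begin{aligned}
y_w-y_u&\ge0&&\text{if both ends are anchors},\\
(\mu+1)(y_w-y_u)&\ge1-r&&\text{if $w$ is a probe with data $(\mu,r)$},\\
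(\mu+1)(y_w-y_u)&\ge r+1-\mu&&\text{if $u$ is a probe with data $(\mu,r)$}.
\end{aligned}\tag{2}$$

In terms of $x$, all coefficients are integers.

Suppose that anchors $u$ and $w$ are joined by a two-arc path through a probe. Adding the two inequalities gives $(\mu+1)(x_w-x_u)\ge2-\mu$, and so $x_w\ge x_u$ by integrality. Since $D'$ is strongly connected, all anchors have a common value $\xi$ in every solution of (2). The inequalities at a probe $j$ then read

$$1\le\mu x_j-(\mu+1)\xi+r\le\mu-1.$$

They have an integer solution $x_j$ if and only if $\xi\not\equiv r\pmod\mu$. Hence (2) is solvable if and only if (1) is. Every solution of (2) satisfies $|y_j-\xi|\le1$ for all $j$.

It remains to match the sign pattern exactly. Write the inequality of the arc $u\to w$ as $L(x)\ge\beta$, and let $a$ be an anchor among $u$ and $w$. Choose a row of $\Sigma$ that is negative at $u$ and positive at $w$, and let $e_j\in\{0,\pm1\}$ be its sign at $j$. Put $\Lambda=\max_j\lambda_j$ and $K=8n^2\Lambda$. Replace the inequality by

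$$K\bigl(L(x)-\beta\bigr)+\Pi(x)\ge-K/2,\qquad\text{where}\quad\Pi(x)=\sum_{j\in X\setminus\{u,w\}}e_j\lambda_j(y_j-x_a).\tag{3}$$

Its coefficients are polynomially bounded integers. They have exactly the signs of the chosen row, because $\Pi$ changes the coefficient of $x_a$ by at most $n\Lambda<K$.

A solution of (2) has $|\Pi|\le n\Lambda\le K/2$, and so satisfies (3).

Conversely, let an integer vector $x$ satisfy all inequalities (3), and put $\Delta=\max_jy_j-\min_jy_j$. Then $|\Pi|\le K\Delta/(8n)$, so that

$$L(x)-\beta\ge-\frac12-\frac{\Delta}{8n}\qquad\text{and}\qquad y_w-y_u\ge-\frac32-\frac{\Delta}{8n}$$

on every arc. Summing the second inequality along a path from a largest to a smallest $y_j$ gives $\Delta\le3n/2+\Delta/8$. Hence $\Delta<2n$, and $L(x)-\beta>-3/4$. By integrality, $x$ satisfies (2).

Undoing the negations by $x_j\mapsto-x_j$ proves the first assertion. For the second, put $P=\prod_i\mu_i$. If (1) is solvable, it has a solution with $1\le\xi\le P$. Then all $x_j$ lie in $\{0,\dots,d-1\}$ for $d=2P+2$. In this case we undo the negations by $x_j\mapsto d-1-x_j$. □

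*Proof of Theorem 3.* Part 1 follows from Theorem 1.

For part 2, the systems produced by Theorem 2 from a member of $\mathcal C$ have their sign patterns in $\mathcal C$, because $\mathcal C$ is closed. If $\mathcal C$ is constructible, this is a polynomial reduction from 3SAT. Membership in NP follows from [8].

In general, for infinitely many $n$, the class contains a pattern with $n$ columns and at most $2n$ rows that has a coherent set of size $n$. This pattern and its coherent set serve as polynomial advice for formulas of length $\lfloor n^{1/c}\rfloor$. A polynomial algorithm for $\mathrm{ILS}(\mathcal C)$ would therefore give polynomial-size circuits for 3SAT at all these lengths. □

*Proof of Corollary 1.* Apply Theorem 2 to the pattern of the cyclic system $x_1\le x_2\le\dots\le x_n\le x_1$. The resulting matrices are TVPI and Horn, and have no elimination ordering. By [10], they have $\eta=1$. □

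## 6. Discussion

By [10], $\eta<1$ holds exactly when the matrix has an *elimination ordering*. This means that its columns can be deleted one by one so that, whenever a column is deleted, either all rows positive in it or all rows negative in it have no other remaining nonzero entry. The first deleted variable of an alternating cycle would violate this condition. Thus $\eta<1$ implies $\kappa=1$.

Beyond this, neither index bounds the other. The cyclic pattern above has $\eta=1$ and $\kappa=n$. The following example goes in the opposite direction.

**Example 2.** Take a complete binary tree with $2^h$ leaves. Use one variable for each internal node and one row for each leaf. The row is positive at the ancestors whose left subtree contains the leaf, negative at the other ancestors, and zero elsewhere. For $h=2$, this is the pattern found by Shigenobu and Kamiyama [18].

The index $\eta$ is the minimum, over $\alpha\in[0,1]^n$, of

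$$\max_i\Bigl(\sum_{j:a_{ij}>0}\alpha_j+\sum_{j:a_{ij}<0}(1-\alpha_j)\Bigr).$$

The average over the rows is $h/2$ for every $\alpha$, and all rows attain this value when every $\alpha_j=1/2$. Hence $\eta=h/2$.

On the other hand, suppose that there is an alternating cycle, and let $v$ be a variable of least depth on it. The rest of the cycle would have to connect the two subtrees of $v$, using only edges between ancestors and descendants and no variable above $v$. This is impossible, so $\kappa=1$. Thus Theorem 1 applies to patterns with arbitrarily large $\eta$.

For fixed $k$, the condition $\kappa\le k$ can be tested in polynomial time. A coherent set can be built by adding one cycle at a time. Hence $\kappa>k$ if and only if there is a coherent set of size between $k+1$ and $2k$, or an alternating cycle with more than $k$ variables. The first condition is checked by enumeration. For the second, we enumerate the paths with $k+1$ literals and test whether their edges outside $M$ extend to a perfect matching.

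Three questions remain open. First, the exponent in Theorem 1 grows very quickly with $k$, and we do not know whether time $f(k)N^{O(1)}$ is possible. Second, Theorem 2 repeats rows, so our dichotomy does not cover classes that limit how often a sign vector may occur. Third, when the domain size $d$ is given in unary, some classes with unbounded $\kappa$, such as the Horn and TVPI patterns, become tractable. We have not classified the closed classes for which this happens.
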